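# When can the snowball be stopped? A fourth-root threshold for multi-server systems with customer slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under customer slowdown, waiting lengthens service and longer services cause more waiting. We ask when scheduling can contain this snowball effect. We consider $s$ servers with Poisson arrivals and without preemption, rejection or abandonment. A customer who has waited $w$ needs service time $m(w)\xi$, where $m$ is non-decreasing and the factors $\xi$ are i.i.d. with mean one. A policy may serve customers in any order and may leave servers idle.

If $m(w)\ge w^\alpha$ for some $\alpha>1/4$ and all large $w$, then the queue grows linearly under every policy, for every $s$ and every positive arrival rate. If $m(w)=O(w^{1/4})$ and $\xi$ has a finite third moment, then the largest sustainable arrival rate is asymptotic, as $s\to\infty$, to that of a system without slowdown. For bounded $\xi$, every $m$ shows one of these two behaviors, and an integral criterion decides which. If $\xi$ is exponential and $m(w)=O(w^{1/4})$ has a jump at zero, the capacity lost to slowdown is of exact order $\sqrt s$.

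## 1 Introduction

Customer slowdown occurs when a customer's service takes longer because the customer has had to wait. It has been documented, for instance, for patients whose admission to intensive care is delayed [3]. Selen, Adan, Kulkarni and van Leeuwaarden [10] call the resulting feedback the *snowball effect*. In their model, customers who are served on arrival have service rate $\mu_{\rm H}$ and all others have a lower rate $\mu_{\rm L}$. With $s$ servers and arrival rate $\lambda$, that system is stable exactly when $\lambda<s\mu_{\rm L}$ [10, Lemma 3.1]. The capacity is thus set by the worst service rate.

This suggests that a slowdown which keeps increasing with the delay leaves no capacity at all. However, an operator can choose whom to serve and can hold servers back for new arrivals. We determine how much slowdown can be contained in this way.

### 1.1 A controlled slowdown system

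We let the mean service time be an arbitrary non-decreasing function $m(w)$ of the waiting time $w$. The model of [10] is the case of exponential service with $m(0)=1/\mu_{\rm H}$ and $m(w)=1/\mu_{\rm L}$ for $w>0$. The *capacity* $\lambda^*(s)$ is the supremum of the arrival rates at which some non-preemptive policy is stable.

The operator faces a conflict. Serving a customer who has waited long blocks a server, and a new backlog forms in the meantime. Clearing that backlog first lets the remaining old customers age further. The conflict recurs on every time scale, and we show that it can be resolved for $m(w)=(1+w)^\alpha$ and finite-variance service precisely when $\alpha\le1/4$. The threshold does not depend on the number of servers.

### 1.2 On the relation with earlier models of slowdown

Queues with delay-dependent service have mostly been studied under first-come-first-served. For one server, see Callahan [2], Posner [9] and Whitt [12]. For several servers, Chan, Farias and Escobar [3] give bounds and approximations, while [10] and D'Auria, Adan, Bekker and Kulkarni [4] compute stationary distributions of threshold models. Dong, Feldman and Yom-Tov [5] study remedies for the related phenomenon in which load slows down the servers.

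Scheduling decisions appear in the literature on deteriorating jobs, such as Browne and Yechiali [1], where a fixed set of jobs is to be processed. Closest to our setting are Dong, Görgülü and Sarhangian [6], who use approximate dynamic programming to schedule a multiclass queue with slowdown. We are not aware of an earlier characterization of the slowdown functions that admit a stable policy.

Our proofs borrow four classical devices: the decomposition of a busy period under last-come-first-served (LCFS) [11], the reservation of servers as in loss networks [7], the sprinkling argument of percolation theory, and Harris' inequality [8].

### 1.3 Structure of the paper

Section 2 states the results and Section 3 specifies the model. Section 4 proves instability, and Section 5 constructs stable policies. Section 6 treats exponential service in heavy traffic, and Section 7 concludes. Two longer proofs are given in the appendix.

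## 2 Key features of controlled slowdown systems

A customer who has waited $w$ has service time $m(w)\xi$, with $\mathbb E[\xi]=1$. We write $X(t)$ for the number of customers in the system at time $t$.

### 2.1 A fourth-root threshold

**Theorem 2.1.**

(i) *Let $m(w)=O(w^{1/4})$ as $w\to\infty$. If $\mathbb E[\xi^2]<\infty$, then $\lambda^*(s)>0$ for every $s\ge1$. If $\mathbb E[\xi^3]<\infty$, then for all large $s$,*
$$s-3\sqrt{s\log s}\le m(0)\lambda^*(s)\le s .$$

(ii) *Let $m(w)\ge w^\alpha$ for some $\alpha>1/4$ and all large $w$. Then $\lambda^*(s)=0$ for every $s$. More precisely, for every $s$ and every $\lambda>0$ there is an $\varepsilon>0$ such that, under every policy,*
$$\liminf_{t\to\infty}X(t)/t\ge\varepsilon\quad\text{a.s.}\tag{2.1}$$

Part (ii) needs no moment condition beyond the mean. Its proof also covers policies that learn each customer's $\xi$ on arrival.

### 2.2 An exact criterion

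For a non-decreasing function $f:[0,\infty)\to(0,\infty)$, put
$$N_f(t)=\int_0^t\frac{dv}{f(v)} .$$
We call $m$ *tame* if there are such an $f$ and a constant $C$ with
$$m(w)\le C\,N_f(f(w))\qquad\text{for all }w\ge0.\tag{2.2}$$

**Theorem 2.2.**

(i) *If $m$ is not tame, then the conclusion of Theorem 2.1(ii) holds.*

(ii) *If $m$ is tame and $\xi$ is bounded, then $\lambda^*(s)>0$ for every $s\ge1$, and $m(0)\lambda^*(s)=s-O(s^{2/3})$.*

The following heuristic explains (2.2). Let $f(w)$ be the time needed to serve a customer who has waited $w$ and to clear the backlog that this service creates. A backlog of age $v$ then drains at rate $1/f(v)$, so $N_f(t)$ customers can be cleared in time $t$. The service creates a backlog of about $\lambda m(w)$, which has to be cleared within time $f(w)$. This is (2.2).

For $f(w)=(1+w)^\beta$ with $0<\beta<1$, the right-hand side of (2.2) has order $w^{\beta(1-\beta)}$. The exponent $1/4$ is the maximum of $\beta(1-\beta)$.

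### 2.3 Square-root staffing

**Theorem 2.3.** *Let $\xi$ be exponential and $m(w)=O(w^{1/4})$. Then $m(0)\lambda^*(s)=s-O(\sqrt s)$. If also $m(0+)>m(0)$, then $s-m(0)\lambda^*(s)=\Theta(\sqrt s)$.*

In the model of [10] with fixed $\mu_{\rm H}>\mu_{\rm L}$, deliberate idling therefore raises the capacity of a large system from $s\mu_{\rm L}$ to $s\mu_{\rm H}-\Theta(\sqrt s)$.

### 2.4 Insights

Under the assumptions above, slowdown costs a large, well-scheduled system either a vanishing fraction of its capacity or all of it. In the second case no number of servers restores stability. Since turning a customer away amounts to never serving that customer, (2.1) also shows that an operator who wants a stable system must then turn away a positive fraction of the demand. This is a statement about the long run, and the fraction may be very small.

## 3 Model description

Customers arrive according to a Poisson process of rate $\lambda$ at an initially empty system with $s$ identical servers. They carry i.i.d. factors $\xi>0$ with mean one, independent of the arrival times. The function $m:[0,\infty)\to(0,\infty)$ is non-decreasing. A customer who starts service after waiting $w$ occupies one server without interruption for time $m(w)\xi$. Customers leave only on completing service.

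A *policy* decides when an idle server starts a service and which waiting customer it takes. It may use the observed history and independent randomization. It is *stable* if the family $\{X(t):t\ge0\}$ is tight. The capacity $\lambda^*(s)$ is the supremum of the rates that admit a stable policy, and is zero if there are none. We will use the standard fact that a regenerative process with finite mean cycle length is tight.

Every service lasts at least $m(0)\xi$, so the law of large numbers gives $m(0)\lambda^*(s)\le s$. The next lemma reduces Theorem 2.1(ii) to Theorem 2.2(i).

**Lemma 3.1.** *If $m(w)=O(w^{1/4})$, then $m$ is tame. If $m(w)\ge w^\alpha$ for some $\alpha>1/4$ and all large $w$, then $m$ is not tame.*

*Proof.* For the first claim, take $f(w)=\sqrt{1+w}$.

For the second, suppose that (2.2) holds and let $\beta=\liminf_{w\to\infty}\log f(w)/\log w\ge0$. If $\beta>1$, then $N_f$ is bounded, which is impossible. Hence $\beta\le1$. For every $\eta>0$ we have $N_f(t)=O(t^{1-\beta+\eta})$, and $f(w)\le w^{\beta+\eta}$ along a sequence tending to infinity. So $\alpha\le(\beta+\eta)(1-\beta+\eta)$. Letting $\eta\downarrow0$ gives $\alpha\le\beta(1-\beta)\le1/4$. ∎

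A change of time unit replaces $m(w)$ by $cm(w/c)$. It preserves tameness, as is seen by replacing $f(w)$ by $cf(w/c)$. From now on we take $m(0)=1$.

## 4 Instability under every policy

In this section $m$ is not tame, and hence is unbounded. We prove Theorem 2.2(i) by induction on the number of servers. The link between $s$ and $s-1$ is that only $s-1$ servers are available during a long service.

### 4.1 A discrete-time relaxation

For $k\in\mathbb N_0$, let $\ell(k)$ be the largest power of two not exceeding $m((k-1)^+)$. An *$(s,\lambda)$-system* is any process of the following kind, adapted to some filtration $(\mathcal F_t)_{t\in\mathbb N_0}$.

- At time $0$, finitely many *old* customers are waiting. They arrived at times $\le0$.
- At each time $t\ge1$, a Poisson$(\lambda)$ number of customers arrives, independently of $\mathcal F_{t-1}$. Then some waiting customers start service, on distinct servers out of $s$.
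- A server that starts, at time $t$, a customer who has waited $k$ cannot start another before time $t+\ell(k)$.

Let $Q_t$ be the number of customers waiting after the starts at time $t$.

Any policy in the original model yields such a system. Keep only the customers with $\xi\ge1$, who arrive at rate $\lambda\mathbb P(\xi\ge1)>0$, and round their arrival and starting times up to integers. A rounded wait $k$ means a true wait of at least $(k-1)^+$, and hence a service of length at least $\ell(k)$. The filtration is generated by the randomization and by the arrivals so far, together with their factors $\xi$. Moreover, $X(t)\ge Q_{\lfloor t\rfloor}-s$.

We will prove the following statement for every $s\ge0$.

**G($s$).** *For every $\lambda>0$ there are $\varepsilon>0$ and $C\ge0$ such that*
$$\mathbb E[Q_\tau-Q_0]\ge\varepsilon\,\mathbb E[\tau]-C$$
*for every $(s,\lambda)$-system and every bounded stopping time $\tau$.*

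Statement G(0) follows from Wald's identity.

### 4.2 The induction step

For fixed $s\ge1$ and $\lambda>0$, define
$$V(\theta)=\sup\mathbb E[Q_0-Q_\tau-\theta\tau],\qquad\theta\ge0,$$
where the supremum is over all $(s,\lambda)$-systems and all bounded stopping times. This is the best achievable reduction of a backlog when time has price $\theta$.

An $(s,\lambda)$-system that is restarted at a bounded stopping time $\sigma$ and conditioned on an event $E\in\mathcal F_\sigma$ is again an $(s,\lambda)$-system. For bounded stopping times $\sigma\le\tau$ we therefore have
$$\mathbb E[Q_\sigma-Q_\tau-\theta(\tau-\sigma);E]\le V(\theta)\,\mathbb P(E).\tag{4.1}$$
Statement G($s$) has a conditional version for the same reason.

The following lemma is the main step. It is proved in Appendix A.

**Lemma 4.1.** *If $m$ is not tame and G($s-1$) holds, then $V(0)<\infty$ for $s$ servers and every $\lambda>0$.*

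So no policy can reduce a backlog by more than a constant in expectation. Occasional bursts of arrivals then make the queue grow.

**Lemma 4.2.** *If $V(0)<\infty$ for $s$ servers and every $\lambda>0$, then G($s$) holds.*

*Proof.* Let $v_0$ be the value of $V(0)$ at arrival rate $\lambda/2$, and fix an integer $n\ge s+v_0+1$. In an $(s,\lambda)$-system, color each arriving customer red with probability $1/2$, independently. Call $t$ a *burst time* if at least $n$ red customers arrive at $t$. This has some probability $p>0$. Let $b_1<b_2<\cdots$ be the burst times, and put $b_0=0$.

Delete the red customers who arrive at other times, and let $Q'$ count the waiting customers that remain. Then $Q_\tau-Q_0\ge Q'_\tau-Q'_0$.

Enlarge the filtration by revealing the numbers of red arrivals at all times in advance. The non-red arrivals are still Poisson$(\lambda/2)$ and independent of the past, and $b_{i+1}-1$ is now a stopping time. From $b_i$ to $b_{i+1}-1$, the process $Q'$ evolves as in an $(s,\lambda/2)$-system. By (4.1),
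$$\mathbb E\big[Q'_{(b_{i+1}-1)\wedge\tau}-Q'_{b_i};\,b_i\le\tau\big]\ge-v_0\,\mathbb P(b_i\le\tau),\qquad i\ge0.$$

At a burst time, $Q'$ increases by at least $n-s$. Wald's identity, applied before the enlargement, shows that the expected number of bursts up to $\tau$ is $p\,\mathbb E[\tau]$. Summing gives
$$\mathbb E[Q_\tau-Q_0]\ge(n-s-v_0)\,p\,\mathbb E[\tau]-v_0\ge p\,\mathbb E[\tau]-v_0 .\qquad∎$$

*Proof of Theorem 2.2(i).* By induction, G($s$) holds for every $s$. Take an integer $H\ge\max\{1,2C/\varepsilon\}$. The conditional version of G($s$) gives
$$\mathbb E[Q_{(k+1)H}-Q_{kH}\mid\mathcal F_{kH}]\ge\varepsilon H/2 .$$
Each increment lies between $-sH$ and the number of arrivals in $H$ time units, so the second moments are bounded. The strong law for martingales yields $\liminf Q_t/t\ge\varepsilon/2$ a.s. Since $X(t)\ge Q_{\lfloor t\rfloor}-s$, the theorem follows. ∎

## 5 Constructing stable policies

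### 5.1 A single server

We describe one server in a form that also applies inside a larger system. The server works in *steps*. A step begins when a service starts and lasts at least as long as that service. Its length is $L$, and $n$ customers join the server's queue during it. If anyone is waiting when a step ends, the next step begins at once.

The bounds on a step below are conditional on the history at its beginning. An *$(n_0,t_0)$-backlog* consists of $n_0$ customers, none of whom has waited longer than $t_0$, at a moment when a step can begin. It is *cleared* at the first end of a step at which nobody is waiting.

**Lemma 5.1.** *Suppose that, for some $K>0$, the step of a customer who has waited $w$ satisfies*
$$\mathbb E[1+L]\le\tfrac K4\sqrt{1+w},\qquad\mathbb E[n^2]\le\tfrac1K\sqrt{1+w}.$$
*Then LCFS clears an $(n_0,t_0)$-backlog in expected time at most $2(1+t_0)+K^2n_0^2/2$.*

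*Proof.* The *family* of a customer consists of that customer's step and the following steps, until nobody who arrived since the first of them began is waiting. We show by induction on $k$ that the first $k$ steps of the family of a customer who has waited $w$ have expected total length at most $K\sqrt{1+w}$. This is trivial for $k=0$. Assume it for $k$.

Under LCFS, a backlog is cleared by $n_0$ consecutive families. Run a clock from the value $t_0$, and stop it permanently if some family has used $k$ steps without finishing. Let $t_i$ be its value after $i$ families. While the clock runs, the $i$-th customer has waited at most $t_{i-1}$ when its service starts. Jensen's inequality gives
$$\mathbb E[t_i]\le\mathbb E[t_{i-1}]+K\sqrt{1+\mathbb E[t_{i-1}]}.$$
So $\sqrt{1+\mathbb E[t_i]}$ increases by at most $K/2$ per family, and
$$\mathbb E[t_{n_0}]\le\big(\sqrt{1+t_0}+Kn_0/2\big)^2\le2(1+t_0)+K^2n_0^2/2.\tag{5.1}$$
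The clock covers at least the first $k$ steps, or all steps if there are fewer.

Now apply (5.1) after the first step of a family, with $(n_0,t_0)=(n,L)$. The first $k+1$ steps have expected length at most
$$2\,\mathbb E[1+L]+K^2\,\mathbb E[n^2]/2\le K\sqrt{1+w}.$$
This completes the induction. Letting $k\to\infty$ in (5.1) proves the lemma. ∎

For a general tame function we use a version of LCFS in which each family has a limited budget. The next lemma is proved in Appendix B.

**Lemma 5.2.** *For every tame function $g$ there are constants $\delta,C>0$ and a rule for the order of service with the following property. Suppose that, for every $w$, the step of a customer who has waited at most $w$ satisfies*
$$L\le g(w),\qquad\mathbb E[8^n]\le e^{\delta g(w)}.$$
*Then the rule clears an $(n_0,t_0)$-backlog in expected time at most $C(1+t_0)8^{n_0}$.*

With Poisson input and no idling, $L=m(w)\xi$ and $n$ is Poisson$(\lambda L)$ given $L$.

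- If $m(w)\le a(1+w)^{1/4}$, then $\mathbb E[n^2]\le(\lambda a+\lambda^2a^2\mathbb E[\xi^2])\sqrt{1+w}$. When $\mathbb E[\xi^2]<\infty$, Lemma 5.1 applies with $K=4(1+a)$ and small $\lambda$.
- If $m$ is tame and $\xi\le b$, then Lemma 5.2 applies with $g=bm$ and $\lambda\le\delta/7$.

In both cases the busy period has finite mean. This proves that $\lambda^*(s)>0$ in Theorems 2.1(i) and 2.2(ii).

### 5.2 Many servers

Divide the servers into $r$ *back* servers and a *front* of $s-r$ servers. The front is either open or closed, and it is open initially.

- While the front is open, each arrival starts at once on a free front server. The first arrival that finds none closes the front.
- That customer, and every arrival while the front is closed, joins a back server chosen uniformly at random.
- The front reopens as soon as all its servers are idle.
- Back servers start services only while the front is open. A step is thus a service, followed if necessary by a wait for the reopening.

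Let $T_i$ be the time of the $i$-th closure and $D_i$ its duration. So $D_i$ is the largest residual service time in the front at $T_i$. Let $\mathcal G_t$ record the closures, the reopenings and the history of the back servers up to time $t$, including the lengths of the services they have started. It does not record admissions to the front. We apply Lemmas 5.1 and 5.2 with this filtration.

Consider the stationary $M/G/\infty$ queue with arrival rate $\lambda$ and service times $\xi$. Let $Z$ be its number of customers and $D$ its largest residual service time, with $D=0$ if $Z=0$. Then $Z$ is Poisson$(\lambda)$, and given $Z$ the residual times are i.i.d. with second moment $\mathbb E[\xi^3]/3$. We will use the bound
$$\mathbb P(Z\ge\lambda+x)\le\exp\Big(-\frac{x^2}{2(\lambda+x)}\Big),\qquad x>0.\tag{5.2}$$

**Lemma 5.3.** (i) *If the front is open at time $t$, then given $\mathcal G_t$ it is empty with probability at least $e^{-\lambda}$.*

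(ii) *For every non-decreasing $\varphi\ge0$ and every $(\mathcal G_t)$-predictable process $H\ge0$,*
$$\mathbb E\sum_iH(T_i)\varphi(D_i)\le\lambda\,\mathbb E[\varphi(D);Z\ge s-r]\;\mathbb E\int_0^\infty H(t)\,dt .$$

*Proof.* Suppose that the front is open at $t$ and last opened at $u$. The arrivals in $(u,t]$, marked with their factors $\xi$, generate an infinite-server queue that starts empty. Given $\mathcal G_t$, they form a Poisson process conditioned on the event that none of them found $s-r$ or more customers in this queue. This event is preserved when points are removed.

Harris' inequality [8, Theorem 20.4] states that square-integrable functions of a Poisson process that increase when points are added are non-negatively correlated. The conditioning therefore cannot lower the probability that the queue is empty. Nor can it raise the mean of the increasing function
$$\varphi(\text{largest residual time})\,\mathbf 1\{\text{at least }s-r\text{ customers are present}\},$$
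where an unbounded $\varphi$ is handled by truncation.

Without the conditioning, the queue is contained in the stationary one. This gives (i). A closure at time $t$ occurs when an arrival finds the open front full, and arrivals have rate $\lambda$. Conditioning on $\mathcal G_t$ and integrating over $t$ gives (ii). ∎

Lemma 5.3(i) yields a sufficient condition for stability:
$$\int_0^t\mathbb P(\text{some back server has a customer at time }u)\,du\le t/2\quad\text{for all }t.\tag{5.3}$$
Indeed, the front is open whenever the back servers are empty, so (5.3) gives $\int_0^t\mathbb P(X(u)=0)\,du\ge e^{-\lambda}t/2$. The system regenerates whenever it empties, and its empty periods have mean $1/\lambda$. By the renewal-reward theorem its cycles have finite mean.

In the next two proofs, constants $C$ do not depend on $s$.

*Proof of Theorem 2.1(i).* It remains to prove the lower bound for large $s$. Let $m(w)\le a(1+w)^{1/4}$. Take $r=1$ and $\lambda=s-3\sqrt{s\log s}$, and use LCFS at the back server.

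Let $B_i$ be the number of customers diverted during closure $i$, and put $J_i=D_i+B_i\ge1$. Given $D_i$ and the past, $B_i-1$ is Poisson$(\lambda D_i)$. The conditional mean of $J_i^2$ is thus at most $Cs^2(1+D_i^2)$. By Lemma 5.3(ii), the quantities $J_i^2$ accumulate at a conditional expected rate of at most
$$\kappa:=Cs^3\,\mathbb E[1+D^2;Z\ge s-1]\le C's^3\,\mathbb E[Z;Z\ge s-1]\le C's^4\,\mathbb P(Z\ge s-2).$$
Here $D^2$ was bounded by the sum of the squared residual times. By (5.2), $\kappa=O(s^{-1/2})$.

Consider a back service of length $y$, and let $S$ be the sum of the $J_i$ over the closures that begin during it. Then $\mathbb E[S]\le\kappa y$. Each $J_i$ is known at the following reopening, so conditioning at that moment bounds the cross terms in $S^2$ and gives
$$\mathbb E[S^2]\le\kappa y+2\kappa^2y^2 .$$
The step has $L\le y+S$ and $n\le S$. Averaging over $y=m(w)\xi$, we obtain for $\kappa\le1$
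$$\mathbb E[1+L]\le(1+2a)\sqrt{1+w},\qquad\mathbb E[n^2]\le\kappa\,(a+2a^2\mathbb E[\xi^2])\sqrt{1+w}.$$
Hence Lemma 5.1 applies with $K=4(1+2a)$ for all large $s$.

A busy period of the back server consists of a closure $i$, followed by the clearing of a $(B_i,D_i)$-backlog. Its conditional mean is at most $CJ_i^2$. The left-hand side of (5.3) is therefore at most $C\kappa t$, and the policy is stable for large $s$. ∎

*Proof of Theorem 2.2(ii).* Let $\xi\le b$, and fix $A$ with $A^3>14b$. Take $r=\lceil As^{2/3}\rceil$ and $\lambda=s-2r$. At each back server use the rule of Lemma 5.2 for $g=2bm$. Since $D_i\le b$, a step has $L\le bm(w)+b\le g(w)$.

Fix a back server, and let $B_i$ now count the customers it receives during closure $i$. Given the past, $B_i$ is stochastically at most $1+\text{Poisson}(bs/r)$. By Lemma 5.3(ii) and (5.2), the quantities $8^{B_i}$ accumulate at a conditional expected rate of at most
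$$\kappa:=8s\exp\Big(\frac{7bs}r-\frac{r^2}{2s}\Big).$$
By the choice of $A$, we have $r\kappa\to0$.

Let $M(t)$ be the product of the $8^{B_i}$ over the closures that begin within time $t$ of the start of a step. Its mean is finite, because closures last at most $b$. When a closure begins, all earlier factors are known. Lemma 5.3(ii) thus gives
$$\mathbb E[M(t)]\le1+\kappa\int_0^t\mathbb E[M(u)]\,du .$$
Gronwall's inequality yields $\mathbb E[8^n]\le e^{\kappa g(w)}$, so Lemma 5.2 applies for large $s$.

A busy period that begins during closure $i$ then has conditional mean at most $C8^{B_i}$. Summing over the back servers bounds the left-hand side of (5.3) by $Cr\kappa t$. The policy is stable for large $s$. ∎

## 6 A square-root regime for exponential service

For exponential $\xi$ the front does not need to be emptied after an overflow. We prove the two bounds of Theorem 2.3 in turn.

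*Proof of the lower bound on $\lambda^*(s)$.* Take $r=\lceil A\sqrt s\rceil$ and $\lambda=s-r$, with $s$ large. Operate $\lambda$ front servers as an Erlang loss system. Send each blocked customer to one of the $r$ back servers, chosen uniformly at random, and use LCFS there without idling.

Let $R(y)$ be the number of customers blocked in an interval of length $y$. By the usual coupling of birth–death processes, $R(y)$ is stochastically largest when the front starts full. In that case, let $I(t)$ be the number of idle front servers, so that $I(0)=0$. The generator applied to $I^2$ equals
$$(\lambda-I)(2I+1)+\lambda(1-2I)\mathbf 1\{I>0\}\le2\lambda-2I^2 .$$
Hence $\mathbb E[I(t)^2]\le\lambda$ for all $t$.

Counting arrivals and departures gives $R(y)=M(y)+\int_0^yI(t)\,dt+I(y)$, where $M$ is a martingale with $\mathbb E[M(y)^2]\le2\lambda y$. Thus
$$\mathbb E[R(y)^2]^{1/2}\le\sqrt{2\lambda y}+\sqrt\lambda\,y+\sqrt\lambda\le2\sqrt s\,(1+y).$$
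The number $n$ of customers sent to a given back server therefore satisfies
$$\mathbb E[n^2]\le\frac{\mathbb E[R(y)^2]}{r^2}+\frac{\mathbb E[R(y)]}r\le\Big(\frac4{A^2}+\frac2A\Big)(1+y)^2 .$$
Averaging over $y=m(w)\xi$ shows that Lemma 5.1 applies for a large enough $A$ that does not depend on $s$.

Each busy period of a back server starts when the front is full. The pair formed by the front and that server regenerates at these moments. Its cycles have finite mean, by Lemma 5.1 and because the front is a finite irreducible Markov chain. So each back queue is tight, and hence so is $X$. ∎

*Proof of the upper bound on $\lambda^*(s)$.* Write $m(0+)=1+\gamma$ with $\gamma>0$. Consider a stable policy, and put $\Delta=s-\lambda\ge0$. Since $X(t)$ is tight and at most the number of arrivals, $\mathbb E[X(t)]=o(t)$.

Let $I$ be the number of idle servers and $Y$ the number of servers working on customers who have waited. A bar denotes the expected time average over $[0,t]$. Let $td$ be the expected number of arrivals in $[0,t]$ that do not start at once.

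Customers who have waited complete service at rate at most $1/(1+\gamma)$, and the others at rate one. Counting all departures, and then those of delayed customers, gives
$$\lambda\le s-\bar I-\frac\gamma{1+\gamma}\bar Y+o(1),\qquad d\le\frac{\bar Y}{1+\gamma}+o(1)$$
as $t\to\infty$. Therefore
$$\bar I+\gamma d\le\Delta+o(1).\tag{6.1}$$

Put $q=\lceil\sqrt s\rceil$ and $\psi(i)=((q-i)^+)^2$ for $i\ge-1$. The process $\psi(I)$ changes as follows.

- Completions have rate at most $s$, and each lowers $\psi(I)$ by $\psi(I)-\psi(I+1)$.
- An arrival that starts at once raises $\psi(I)$ by $\psi(I-1)-\psi(I)$. This quantity is at most $3q$ for every $I\ge0$.
- Other service starts do not lower $\psi(I)$.

For all $i\ge0$ we have
$$\lambda\big(\psi(i-1)-\psi(i)\big)-s\big(\psi(i)-\psi(i+1)\big)\ge2s\,\mathbf 1\{i<q\}-3q\Delta\ge2s(1-i/q)-3q\Delta .$$
Since $\psi(I)$ is bounded, it follows that $2s(1-\bar I/q)\le3q(\Delta+d)+o(1)$. Combining this with (6.1) and letting $t\to\infty$ gives
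$$2s\le\big(2s/q+3q(1+1/\gamma)\big)\Delta .$$
Hence $\Delta\ge c\sqrt s$, where $c>0$ depends only on $\gamma$. ∎

## 7 Conclusion

Whether the snowball effect can be stopped depends on how fast service times grow with the delay. For power-law slowdown and finite-variance service, the critical exponent is $1/4$ for every number of servers, and the critical case can be stabilized. For bounded $\xi$, criterion (2.2) settles the question for all non-decreasing slowdown functions.

Two questions remain open. For unbounded $\xi$ we have shown that tameness is necessary, but we have constructed stable policies only when $m(w)=O(w^{1/4})$. We also do not know whether the capacity losses in Theorems 2.1(i) and 2.2(ii) can always be reduced to $O(\sqrt s)$.

## A Proof of Lemma 4.1

Suppose that $V(0)=\infty$. We construct from $V$ a function that satisfies (2.2), which contradicts the assumption on $m$. Let $\varepsilon$ and $C$ be the constants of G($s-1$) at rate $\lambda$.

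**The function $f$.** The difference $Q_0-Q_\tau$ is at most the number of old customers started in $[1,\tau]$. An old customer who starts at time $t$ has waited at least $t$. For any integer $u\ge1$, this number is therefore at most $su+s(1+\tau/\ell(u))$. Since $\ell(u)\to\infty$, we have $V(\theta)<\infty$ for every $\theta>0$.

The function $V$ is convex, and hence continuous on $(0,\infty)$. It is non-increasing, $V(s)=0$, and $V(\theta)\to\infty$ as $\theta\downarrow0$. So for each $x>0$ there is a least $h(x)\in(0,s]$ with $V(h(x))=x$, and $h$ is non-increasing. Define
$$x(t)=\frac{\varepsilon\ell(t)}4,\qquad f(t)=\frac{x(t)}{h(x(t))},\qquad t\in\mathbb N .$$
Then $f$ is non-decreasing and unbounded. We claim that there is a constant $C_1$ such that
$$V(\theta)\le C_1+\sum_{t\ge1}\Big(\frac s{f(t)}-\theta\Big)^+\qquad\text{for all }\theta>0.\tag{A.1}$$

**A nearly optimal system.** Fix $\theta>0$ and put $v=V(\theta)$. Choose a system and a bounded stopping time $\tau$ with
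$$\mathbb E[Q_0-Q_\tau-\theta\tau]\ge v-1.\tag{A.2}$$
Let $a\le e\le\tau$ be stopping times. Applying (4.1) on $[0,a]$ and on $[e,\tau]$ gives $v-1\le2v+\mathbb E[Q_a-Q_e]$, so
$$\mathbb E[Q_e-Q_a]\le v+1.\tag{A.3}$$

**Old customers in one interval.** Fix a power of two $L_0$ with $\varepsilon L_0\ge\max\{4(\varepsilon+C),16s\}$. Let $I=[u,u')$, with $1\le u<u'\le\infty$, be an integer interval on which $\ell\ge L$ for some integer $L\ge L_0$. Let $\theta'>0$ satisfy $V(\theta')\le\varepsilon L/4$. Write $n(I)$ for the number of old customers started in $I\cap[1,\tau]$. We show that
$$\mathbb E[n(I)]\le3s+\frac{2s}{\varepsilon L}\Big(v+1+\theta'\,\mathbb E\,\big|I\cap[1,\tau]\big|\Big).\tag{A.4}$$

Put $a=(u-1)\wedge\tau$ and $e=(u'-1)\wedge\tau$, so that $I\cap[1,\tau]=(a,e]$. Let $\sigma_1$ be the first time in $(a,e]$ at which an old customer starts. Let $\sigma_{i+1}$ be the first such time that is at least $\sigma_i+L$, and let $M$ be the number of times so defined. Each server starts at most one old customer in $[\sigma_i,\sigma_i+L-1]$. Hence $n(I)\le sM$.

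Split $(a,e]$ into the $M$ windows $(\sigma_i,(\sigma_i+L-1)\wedge e]$ and the $M+1$ gaps before, between and after them. During a window, the server that was started at $\sigma_i$ is blocked, so the conditional version of G($s-1$) applies. All windows except possibly the last have length $L-1$. On the gaps we apply (4.1) with $\theta'$. All endpoints are stopping times, and the event $\{i\le M\}$ is known when window $i$ begins. Summing gives
$$\begin{aligned}\mathbb E[Q_e-Q_a]&\ge\varepsilon(L-1)(\mathbb E[M]-1)-C\,\mathbb E[M]-V(\theta')(\mathbb E[M]+1)-\theta'\,\mathbb E[e-a]\\&\ge\tfrac12\varepsilon L\,\mathbb E[M]-\tfrac54\varepsilon L-\theta'\,\mathbb E[e-a].\end{aligned}$$
Together with (A.3), this proves (A.4).

**Summing over intervals.** Let $L_1$ be the least power of two with $L_1\ge L_0$ and $\varepsilon L_1/4\ge v$. Partition the positive integers as follows.

- The set $I_0=\{t:\ell(t)<L_0\}$ is finite and does not depend on $\theta$. Here $n(I_0)\le s|I_0|$.
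- For each power of two $L$ with $L_0\le L<L_1$, apply (A.4) to $\{t:\ell(t)=L\}$, if this set is non-empty, with $\theta'=h(\varepsilon L/4)$. On this set, $2s\theta'/(\varepsilon L)=s/(2f(t))$.
- Apply (A.4) to $\{t:\ell(t)\ge L_1\}$ with $L=L_1$ and $\theta'=\theta$. Here $2s\theta'/(\varepsilon L)\le\theta/2$.

We have used (A.4) at most $1+\log_2(1+v)$ times, and the coefficients $2s/(\varepsilon L)$ sum to at most $4s/(\varepsilon L_0)\le1/4$. By (A.2), the expected number of old customers started by time $\tau$ is at least $v-1+\theta\,\mathbb E[\tau]$. Therefore
$$v-1+\theta\,\mathbb E[\tau]\le s|I_0|+3s\big(1+\log_2(1+v)\big)+\frac{v+1}4+\frac12\,\mathbb E\sum_{t=1}^\tau\Big(\frac s{f(t)}+\theta\Big).$$
The term $3s\log_2(1+v)$ is at most $v/4$ plus a constant that depends only on $s$. Rearranging gives (A.1).

**The contradiction.** Take $k$ so large that $x(k)\ge2C_1$, and apply (A.1) with $\theta=h(x(k))$. The sum in (A.1) is then at least $x(k)/2$. It follows that
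$$\sum_{t=1}^{\lceil f(k)\rceil}\frac s{f(t)}\ge\frac{x(k)}2.\tag{A.5}$$
This is immediate if $s/f(t)\le\theta$ for all $t>\lceil f(k)\rceil$. Otherwise every term in (A.5) exceeds $\theta$, and the sum is at least $\theta f(k)=x(k)$.

For real $w\ge0$, put $\tilde f(w)=f(\lceil w\rceil+1)$. Then $N_{\tilde f}(y)\ge\sum_{t=2}^{\lceil y\rceil}1/f(t)$ and $m(w)\le2\ell(\lceil w\rceil+1)$. So (A.5) gives, for all large $w$,
$$N_{\tilde f}(\tilde f(w))\ge\frac{\varepsilon\,m(w)}{16s}-\frac1{f(1)} .$$
The left-hand side is positive and non-decreasing in $w\ge0$, and $m$ is unbounded. Hence (2.2) holds for $\tilde f$ with a suitable constant, and $m$ is tame. This is the required contradiction. ∎

## B Proof of Lemma 5.2

If $g$ is bounded, replace it by a larger multiple of $(1+w)^{1/4}$. This only weakens the assumptions on the steps. So let $g$ be unbounded, with $g(w)\le C_0N_f(f(w))$. Then $f$ is unbounded and $N_f(t)=o(t)$.

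**The budgets.** Since $f$ is non-decreasing, $N_f$ is concave and $N_f(f(w))\le N_f(w)+1$. Consequently,
$$g(w)=o(w),\qquad g(w)\le\frac{C_0f(w)}{f(0)},\qquad N_f\big(f(w)\wedge\tfrac w2\big)\ge\tfrac12\big(N_f(f(w))-1\big).$$
By the first two relations, we can choose $K\ge1$ and $w_1>0$ such that
$$F(w):=\min\big\{Kf(w),\tfrac12\max(w,w_1)\big\}\ge g(w)\qquad\text{for all }w\ge0 .$$
The third relation gives $N_F(F(w))\ge(g(w)/C_0-1)/(2K)$. Since $F$ is non-decreasing and unbounded, we also have $N_F(g(w))=o(g(w))$. So there are $c>0$ and $w_0\ge w_1$ with
$$k(w):=\lceil cg(w)\rceil\le N_F(F(w))-N_F(g(w))\qquad\text{for }w\ge w_0.\tag{B.1}$$
Put $k(w)=0$ for $w<w_0$, and let $\delta=\min\{c\log4,\,(\log2)/g(w_0)\}$.

**The routine.** The routine $P(w)$ is applied to a customer who has waited at most $w$. It performs that customer's step and then at most $k(w)$ rounds. In each round it takes the latest waiting customer who arrived since $P(w)$ began, and applies $P(t)$ to that customer, where $t$ is the time elapsed since $P(w)$ began. If there is no such customer, it stops.

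Let $U$ be the number of customers who arrive during $P(w)$ and are still waiting when it ends. We claim that, conditionally on the history at its start,
$$P(w)\text{ lasts at most }F(w),\qquad\mathbb E[8^U]\le2.\tag{B.2}$$
For $w<w_0$, this follows from $g\le F$ and the choice of $\delta$. Suppose that (B.2) holds below $2^jw_0$, and let $w_0\le w<2^{j+1}w_0$.

After the first step, the elapsed time $t$ satisfies $N_F(t)\le N_F(g(w))$. Suppose that $N_F(t)\le N_F(g(w))+i$ after $i<k(w)$ rounds. By (B.1), $t\le F(w)\le w/2$, so (B.2) applies to the next round. That round lasts at most $F(t)$, and $N_F(t+F(t))\le N_F(t)+1$. After at most $k(w)$ rounds, (B.1) still gives $t\le F(w)$. This is the first half of (B.2).

Let $Y_i$ count the customers who arrived since $P(w)$ began and are waiting after $i$ rounds, with $Y_i=0$ if the routine has stopped early. A round removes one of these customers and adds those that it leaves behind. By (B.2) for that round,
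$$\mathbb E[8^{Y_i};Y_i>0]\le\tfrac14\,\mathbb E[8^{Y_{i-1}};Y_{i-1}>0].\tag{B.3}$$
Hence $\mathbb E[8^U]\le1+4^{-k(w)}e^{\delta g(w)}\le2$. This completes the induction.

**Clearing a backlog.** While anyone is waiting, apply $P(t)$ to the latest waiting customer, where $t$ is $t_0$ plus the elapsed time. As in (B.3), round $i+1$ takes place with probability at most $8^{n_0}4^{-i}$.

Since $F(t)\le(t+w_1)/2$, each round multiplies $t+w_1$ by at most $3/2$. So round $i+1$ lasts at most $(3/2)^i(t_0+w_1)$. The expected clearing time is at most
$$8^{n_0}(t_0+w_1)\sum_{i\ge0}(3/8)^i\le C(1+t_0)8^{n_0}.\qquad∎$$
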